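# Minimax limits of mediation analysis with unmeasured mediator-outcome confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heteroskedasticity of a mediator can identify causal effects in a partially linear model despite unmeasured mediator-outcome confounding. We study how accurately these effects can then be estimated, for a binary exposure, $d$ continuous covariates and four Hölder nuisance functions. The effect of the mediator on the outcome obeys a new kind of minimax rate, governed by a product of three nuisance errors. If the propensity score and both regression functions have smoothness $\beta<d/6$, and the confounding covariance has smoothness between $2\beta$ and one, the rate is $n^{-5\beta/(4\beta+d)}$. We prove lower bounds for this effect and for the natural direct and indirect effects, for all smoothness indices and already under uniform covariates. When the indices are at most one, explicit U-statistic estimators match the bounds up to constants under uniform covariates. They also do so under an unknown density bounded above and below, except possibly for the mediator effect when the propensity score is rougher than both regression functions.

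KEY WORDS: Causal inference; heteroskedasticity; minimax lower bound; multiple robustness; unmeasured confounding.

## 1 Introduction

Randomizing an exposure $A$ does not randomize a mediator $M$. The relation between $M$ and an outcome $Y$ may therefore be confounded by an unmeasured $U$, even given covariates $X$. Building on Fulcher et al. (2019), Sun and Ye (2020) studied the model

$$
\begin{gathered}
E(Y\mid M,A,X,U)=\theta_1M+\theta_2A+\tilde g(X,U),\\
E(M\mid A,X,U)=\theta_3A+\tilde h(X,U),\qquad A\perp U\mid X.
\end{gathered}\tag{1}
$$

Under sequential ignorability given $(X,U)$, the natural direct effect (NDE) is $\theta_2$ and the natural indirect effect (NIE) is $\theta_1\theta_3$. Put $W=M-\theta_3A$ and $Z=Y-\theta_1M-\theta_2A$. Model (1) implies

$$
E(Z\mid A,X)=g(X),\qquad E(W\mid A,X)=h(X),\qquad \operatorname{cov}(W,Z\mid A,X)=\rho(X)\tag{2}
$$

for some functions $g,h,\rho$. Sun and Ye showed that (2) identifies $\theta$ when $\operatorname{var}(M\mid A,X)$ depends on $A$. Their estimator is root-$n$ consistent when suitable subsets of $g,h,\rho$ and $\pi(X)=E(A\mid X)$ follow correct parametric models. They left estimation over large nuisance classes to future work. We ask how far any method can go in that direction.

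### 1.1 Motivation and related work

The moment that identifies $\theta_1$ has an unusual bias. For working functions $\pi',g',h',\rho'$,

$$
E\big[(A-\pi')\{(W-h')(Z-g')-\rho'\}\big]=E\big[(\pi-\pi')\{\rho-\rho'+(g-g')(h-h')\}\big].
$$

The regression errors enter only through a product of three errors.

Existing theory mainly concerns products of two. If their smoothness indices sum to $xd$, the benchmark rate is $n^{-e_0(x)}$, where

$$e_0(x)=\min\{1/2,\ 2x/(1+2x)\}$$

(Robins et al., 2008, 2009; see also Kennedy et al., 2024). The integral of the cube of a density has the same rate as the integral of its square, because its second derivative does not vanish (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). Structure-agnostic lower bounds (Balakrishnan et al., 2023) concern a different model, in which smoothness is not available to the estimator.

One might expect a triple product to give $e_0$ evaluated at the sum of the three indices. We show that this gives the correct root-$n$ boundary for indices at most one, but that the rate it predicts below the boundary is unattainable. We know of no earlier minimax rate of this kind, and it is our main result. As a companion, we find the rates for the NDE and NIE, which are of the familiar second-order form.

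The closest work is on estimating a constant variance under random design. Aronow and Lopatto (2026) and Dobriban et al. (2026) combine a close pair of observations with more distant ones, and our estimators share this two-scale idea. Aronow and Lopatto also prove a lower bound using three-point responses, signed moment corrections and a partition of unity. We use these devices too; moment-matching priors appear earlier in Lepski et al. (1999). Their new exponent arises from a rough design and smoothness above one, whereas ours arises under a uniform design and at arbitrarily low smoothness. The new ingredient is a multiscale third cumulant that is hidden from all but the closest pairs of observations.

Section 2 defines the model and the exponents. Section 3 gives the lower bounds, Section 4 gives the estimators, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Notation and assumptions

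We observe $n$ independent copies of $(X,A,M,Y)$, with $X\in[0,1]^d$ and $A\in\{0,1\}$. Let $\mathcal P$ be the set of laws arising from (1) that satisfy the following conditions.

1. $|\theta_j|\le L$, $E(M^4+Y^4\mid A,X)\le L$ and $L^{-1}\le\pi\le1-L^{-1}$. The density of $X$ lies in $[L^{-1},L]$.
2. $\operatorname{var}(M\mid A=1,X)-\operatorname{var}(M\mid A=0,X)\ge L^{-1}$.
3. The Hölder norms of $\pi,g,h,\rho$, of orders $\alpha,\beta_g,\beta_h,\beta_\rho>0$ respectively, are at most $L$.

Order one means Lipschitz. The constant $L$ is fixed and sufficiently large, depending on $d$ and the indices. Let $\mathcal P_0\subset\mathcal P$ be the subclass in which $X$ is uniform. The minimax risk of a parameter $\psi$ is

$$\mathcal R_n(\psi;\mathcal P)=\inf_{\hat\psi}\sup_{\mathcal P}E|\hat\psi-\psi|.$$

Bounds are stated for large $n$. Constants $C$, and those implicit in $\lesssim$, depend only on $d$, $L$ and the indices.

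Write $(a,b,c,r)=(\alpha,\beta_g,\beta_h,\beta_\rho)/d$ and

$$S=a+b+c,\qquad s=b\wedge c,\qquad t=S-s,\qquad p=a+r,\qquad q=b+c.$$

Define

$$
e_1=\max_{z\ge1}\min\{pz,\ s+tz,\ 1-z/2\}=\min\Big\{e_0(p),\ \frac{2t+s}{1+2t}\Big\},
$$

$$
e_2=\max_{1\le z'\le z}\min\{pz',\ az'+qz,\ (3-z-z')/2\},\qquad e=e_1\vee e_2 .
$$

If $a\ge s$, then $e=e_1$. Indeed $az'+qz\le s+t(z+z'-1)$ in that case, so the point $z+z'-1$ does at least as well in the first problem as $(z,z')$ does in the second. If $a<s$, solving the linear program gives

$$e_2=\min\Big\{\frac12,\ \frac{2q+a}{1+2q},\ \frac{3p}{1+2p+\max(1,r/q)}\Big\}.$$

In all cases, $e=1/2$ if and only if $p\ge1/2$ and $S\ge1/2$, and then also $e_1=1/2$.

## 3 Minimax lower bounds

**Theorem 3.1.** *For all positive smoothness indices,*

$$
\mathcal R_n(\theta_1;\mathcal P_0)\gtrsim n^{-e},\qquad
\mathcal R_n(\theta_2;\mathcal P_0)\gtrsim n^{-e_0(a+b\wedge r)},\qquad
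\mathcal R_n(\theta_1\theta_3;\mathcal P_0)\gtrsim n^{-e_0(a+c\wedge r)}.
$$

The laws in the proof satisfy the latent-variable model (1), which is a stronger requirement than (2).

### 3.1 Least favourable priors

The proof uses three lemmas. The first gives a family in which a change of $\theta_1$ acts exactly like a third mixed derivative in the nuisance parameters.

Let $M\in\{-1,0,1\}$ and $Y\in\{-1,1\}$. Put $f_0(\pm1)=1/4$, $f_0(0)=1/2$, $f_2(\pm1)=1/2$ and $f_2(0)=-1$. For $\eta\in\mathbb R^4$, let

$$\pi=\operatorname{expit}\eta_1,\qquad f=f_0(M)+\eta_3M/2+\eta_3^2f_2(M),\qquad \dot f=\partial f/\partial\eta_3 .$$

Define

$$
P(A,M,Y;\eta,\kappa)=\tfrac12\pi^A(1-\pi)^{1-A}\Big[\{f+\tfrac14(A-\pi)f_2\}(1+Y\eta_2)+Y\dot f\,\{\eta_4+\kappa(A-\pi)\}\Big].\tag{3}
$$

**Lemma 3.2.** *Near $(\eta,\kappa)=0$, (3) is a positive mass function. With $\partial_j=\partial/\partial\eta_j$,*

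$$\partial_2\partial_3P=\partial_4P,\qquad \partial_1\partial_4P=\partial_\kappa P.\tag{4}$$

*Suppose that $(A,M,Y)$ given $X=x$ has law $P\{\cdot;\eta(x),\kappa\}$, with $\eta(x)$ and $\kappa$ uniformly small. Then (1) holds with a binary $U$, and*

$$\theta=(4\kappa,0,0),\qquad g=\eta_2-4\kappa\eta_3,\qquad h=\eta_3,\qquad \rho=\eta_4-2\kappa .$$

*The variance difference in condition 2 equals $1/4$.*

The second lemma turns such derivative identities into priors. Fix $\ell\le n^{-1/d}$ and a smooth $\chi\ge0$ supported in $(-1,1)^d$ with $\sum_{B\in\mathbb Z^d}\chi(x-B)^3=1$. Put $\chi_B(x)=\chi(x/\ell-B)$ and $Q_B=\ell\{B+(-1,1)^d\}$.

Let $(\beta_1,\dots,\beta_4)=(\alpha,\beta_g,\beta_h,\beta_\rho)$, and let $k_0$ be an integer exceeding all four. An *atom* $\omega$ on $Q_B$ assigns functions $\psi_j$, supported in $Q_B$, to two or three of the coordinates $j$. Each $\psi_j$ has a *scale* $\lambda_j\le\ell$, meaning that its derivatives of order $k$ are bounded by $\lambda_j^{\beta_j-k}$ for $0\le k\le k_0$. Thus

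$$\|\psi_j\|_{C^{\beta}}\lesssim\lambda_j^{\beta_j-\beta}\qquad(0<\beta<k_0).\tag{5}$$

For a function of the field $\eta$, let $\partial_\omega$ be the mixed directional derivative that moves each assigned coordinate $\eta_j$ in the direction $\psi_j$.

**Lemma 3.3.** *Let $P(o;\eta,\kappa)$ be a mass function on a finite set, smooth and positive near $(\eta,\kappa)=0$. Let $X$ be uniform and let $\delta=\delta_n\to0$. Suppose each $B$ has a measure $\nu_B$ on atoms, of mass at most $C$, with the following property. For all $m\ge1$, all $x_1,\dots,x_m\in Q_B\cap[0,1]^d$ and all outcomes $o_i$, the function $F=\prod_{i\le m}P\{o_i;\eta(x_i),\kappa_i\}$ satisfies, near zero,*

$$
\Big|\int\partial_\omega F\,d\nu_B-\delta\sum_i\chi_B(x_i)^3\frac{\partial F}{\partial\kappa_i}\Big|
\le C^m\delta\Big\{\sum_{i\ne j}\Gamma_2(x_i,x_j)+\sum_{i,j,k\ \mathrm{distinct}}\Gamma_3(x_i,x_j,x_k)\Big\}.\tag{6}
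$$

*Here $\Gamma_2,\Gamma_3$ do not depend on $B$, and $\delta^2(n^2\|\Gamma_2\|_2^2+n^3\|\Gamma_3\|_2^2)\le C$, with norms taken over powers of $[0,1]^d$.*

*Then there are a constant $\zeta>0$ and two priors on $\eta$, one paired with $\kappa=\zeta\delta$ and one with $\kappa=0$, whose mixture laws for $n$ observations are at total variation distance at most $1/2$. Under both priors, $\eta_j$ is a sum over $B$ of at most $N_0$ functions $\psi_j$ from atoms of $\nu_B$, with coefficients in $[-1,1]$. The number $N_0$ depends only on $d$ and the indices.*

The third lemma is the core of the argument. It supplies a kernel $K$, which will be the difference between the third cumulants of $(\eta_1,\eta_2,\eta_3)$ under the two priors. A second kernel $J$ plays the same role for the covariance of $\eta_1$ and $\eta_4$.

**Lemma 3.4.** *Suppose $e<e_0(p)$. Put $\delta=n^{-e}$, $u_*=(n\delta)^{-2}$ and $\ell=n^{-1/d}$. There are kernels $K(x_1,x_2,x_3)$ and $J(x_1,x_4)$ such that:*

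1. *$K(x,x,x)+J(x,x)=1$.*
2. *Each of $K(x,x',x')+J(x,x')$, $K(x',x,x')$ and $K(x',x',x)$ is bounded in absolute value by $C\,\mathbf 1\{|x-x'|\le Cu_*^{1/d}\}$.*
3. *$\|K\|_2^2\lesssim(n^3\delta^2)^{-1}$.*
4. *The functions $\delta K\chi_B(x_1)\chi_B(x_2)\chi_B(x_3)$ and $\delta J\chi_B(x_1)\chi_B(x_4)^2$ are integrals of $\psi_1\otimes\psi_2\otimes\psi_3$ and $\psi_1\otimes\psi_4$, respectively, against measures of mass at most $C$ on atoms. All scales are at least $C^{-1}u_*^{1/d}$.*

Informally, the first three properties hide the change in $\theta_1$ from single observations, from pairs and from triples. The fourth keeps the nuisance functions in their Hölder balls.

## 4 Estimators attaining the bounds

Let $u\le v\le1/n$ be volumes of dyadic cubes. Let $I_u(x,x')$ equal $1/u$ if $x$ and $x'$ lie in the same dyadic cube of volume $u$, and zero otherwise. Define two averages over ordered distinct indices:

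- $\mathbb U_2[T]$ is the average of $I_u(X_i,X_j)T_{ij}$;
- $\mathbb U_3[T]$ is the average of $I_u(X_i,X_j)I_v(X_i,X_k)T_{ijk}$.

For any variable $V$, write

$$\Delta V=V_i-V_j,\qquad \bar V=(V_i+V_j)/2,\qquad V^\circ=\bar V-V_k.$$

The first average gives pairwise difference estimators in the sense of Honoré and Powell (2005). Estimate the NDE by the second coordinate of the solution $(\theta_1,\theta_2)$ to

$$\mathbb U_2\big[(1,\bar M)^{\mathrm T}\Delta A\,(\Delta Y-\theta_1\Delta M-\theta_2\Delta A)\big]=0.\tag{7}$$

For $V\in\{M,Y\}$, put $\hat V=V-A\,\mathbb U_2[\Delta A\Delta V]/\mathbb U_2[(\Delta A)^2]$. Estimate the NIE by

$$\frac{\mathbb U_2[\Delta A\Delta M]}{\mathbb U_2[(\Delta A)^2]}\cdot\frac{\mathbb U_2[\Delta A\,\Delta\hat M\,\bar Y]}{\mathbb U_2[\Delta A\,\Delta\hat M\,\bar M]}.\tag{8}$$

For $\theta_1$ itself, a third observation helps. Define the bilinear forms

$$T_h(V,V')=\Delta A\,\Delta V'\,V^\circ,\qquad T_g(V,V')=\Delta A\,\Delta V\,V'^{\circ},\qquad T_\pi(V,V')=\Delta V\,\Delta V'A^\circ .$$

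For any one of them, set

$$\hat\theta_1=\mathbb U_3[T(\hat M,\hat Y)]\big/\mathbb U_3[T(\hat M,\hat M)].\tag{9}$$

The subscript of $T$ names the function that is removed using the more distant observation. Each estimate is truncated to the range of its parameter, and set to zero if undefined.

**Theorem 4.1.** *Suppose all four indices are at most one, and choose $u,v$ as in the proof.*

1. *Uniformly over $\mathcal P$, estimators (7) and (8) have risks $O(n^{-e_0(a+b\wedge r)})$ and $O(n^{-e_0(a+c\wedge r)})$.*
2. *Uniformly over $\mathcal P$, estimator (9) has risk $O(n^{-e_1})$, using $T_h$ if $c\le b$ and $T_g$ otherwise.*
3. *Uniformly over $\mathcal P_0$, estimator (9) with $T_\pi$ has risk $O(n^{-e_2})$.*

Together with Theorem 3.1, this gives the following.

**Corollary 4.2.** *Suppose all four indices are at most one. The three bounds of Theorem 3.1 are the minimax rates over $\mathcal P_0$. They are also the minimax rates over $\mathcal P$, provided, in the case of $\theta_1$, that $\alpha\ge\beta_g\wedge\beta_h$. Over either class, and without that proviso, the root-$n$ rate is attainable exactly under these conditions:*

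| Parameter | Condition |
|---|---|
| NDE | $\alpha+\min(\beta_g,\beta_\rho)\ge d/2$ |
| NIE | $\alpha+\min(\beta_h,\beta_\rho)\ge d/2$ |
| $\theta_1$ | $\alpha+\min(\beta_g+\beta_h,\beta_\rho)\ge d/2$ |

**Remark 4.3.** Let $\alpha=\beta_g=\beta_h=\beta<d/6$ and $2\beta\le\beta_\rho\le1$. The minimax rate for $\theta_1$ is $n^{-5\beta/(4\beta+d)}$. This is faster than the rate $n^{-4\beta/(4\beta+d)}$ for the NDE and NIE. It is slower than $n^{-6\beta/(6\beta+d)}$, the rate predicted by adding the three indices.

**Remark 4.4.** Testing for mediation can be easier than estimating it. When $\theta_3\neq0$, the NIE vanishes exactly when $\theta_1=0$. Take $d=2$, $\alpha=\beta_g=\beta_h=1/3$ and $\beta_\rho=2/3$. The minimax rate for the NIE is then $n^{-2/5}$. Yet thresholding (9) detects an NIE equal to a large multiple of $n^{-1/2}$, with small error probabilities.

## 5 Discussions

The lower bounds limit every estimator in the model of Sun and Ye (2020), however it fits or combines the nuisance functions. For indices at most one they are exact, with no logarithmic gap, in the cases listed in Corollary 4.2.

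Two cases remain open. For indices above one, the conditions in the table are still necessary, but we have not shown that they are sufficient or that the lower bounds are attained. For an unknown density with $\alpha<\beta_g\wedge\beta_h$, we only place the risk for $\theta_1$ between $n^{-e}$ and $n^{-e_1}$. Our tuning also uses the smoothness indices, and we do not address adaptation.

## Appendix

### Proof of Lemma 3.2

Summing over $M$ gives $\sum f=1$, $\sum f_2=\sum\dot f=\sum Mf_2=0$ and $\sum M\dot f=\sum M^2f_2=1$. Hence (3) sums to one, and it is positive at zero. The identities (4) follow by differentiation, using

$$\partial_1\{\pi^A(1-\pi)^{1-A}\}=(A-\pi)\pi^A(1-\pi)^{1-A}.$$

Given $(A,X)$, the means of $M$ and $Y$ are $\eta_3$ and $\eta_2$, and

$$\operatorname{var}(M\mid A,X)=\tfrac12+\tfrac14(A-\pi),\qquad \operatorname{cov}(M,Y\mid A,X)=\eta_4+\kappa(A-\pi).$$

This proves (2) with the stated parameters.

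It remains to construct $U$. Put $m_Y=E(Y\mid M,A,X)$ and $Z_0=m_Y-\theta_1M-g(X)$. Both are uniformly small. We can therefore define $U\in\{-1,1\}$ by

$$E(U\mid X,A,M,Y)=4Z_0+(\tfrac14-4Z_0^2)\frac{Y-m_Y}{1-m_Y^2}.$$

Given $(M,A,X)$, the variable $U$ has mean $4Z_0$, variance $1-16Z_0^2$ and covariance $1/4-4Z_0^2$ with $Y$. Regression on a binary variable is linear, so

$$E(Y\mid M,A,X,U)=m_Y+(U-4Z_0)/4=\theta_1M+g(X)+U/4.$$

By (2), $E(U\mid A,X)=0$ and $E(MU\mid A,X)=4\rho(X)$. Thus $U\perp A\mid X$ and $E(M\mid A,X,U)=h(X)+4\rho(X)U$, which proves (1). ∎

### Proof of Lemma 3.3

Atom functions are bounded by $\varepsilon=n^{-\min_j\beta_j/d}$. Fix an integer $D\ge3$ such that $n\varepsilon^{2D+2}\to0$.

**Step 1: the prior on one block.** By solving a Vandermonde system, choose a finitely supported signed measure $\mu$ on $[-1,1]$ with $\int y^k\,d\mu=\mathbf 1\{k=1\}$ for $0\le k\le D$.

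Map an atom $\omega$ and coefficients $y_j$ to the field $\xi$ whose assigned coordinates are $y_j\psi_j$ and whose other coordinates are zero. Let $\mathcal S_B$ be the image of $\zeta\,\nu_B(d\omega)\prod_j\mu(dy_j)$ under this map. It has total mass zero, and total variation at most two when $\zeta$ is small. Adding mass at the zero field to its positive and negative parts gives probability measures $G_0,G_1$ with $\mathcal S_B=G_1-G_0$.

For every polynomial $T$ of degree at most $D$ in finitely many field values,

$$\int T(\eta+\xi)\,\mathcal S_B(d\xi)=\zeta\int\partial_\omega T(\eta)\,d\nu_B.\tag{A1}$$

Let $N\le N_0$ be a nonnegative integer variable whose first $D$ moments agree with those of Poisson(1). It exists by Carathéodory's theorem, because the mean of an integrable random vector lies in the convex hull of its values. For $\tau\in[0,1]$, put $\eta_B^\tau=\sum_{l\le N}\xi_l$, where the $\xi_l$ are drawn independently from $(1-\tau)G_0+\tau G_1$.

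The conditional mean $E\{T(\eta_B^\tau)\mid N\}$ is a polynomial in $N$ of degree at most $D$. We may therefore compute $ET(\eta_B^\tau)$ as if $N$ were Poisson. Differentiating the Poisson series and using (A1) gives

$$\frac d{d\tau}ET(\eta_B^\tau)=\zeta E\int\partial_\omega T(\eta_B^\tau)\,d\nu_B.\tag{A2}$$

The right side is also the mean of a polynomial of degree at most $D$. So (A2) holds for the bounded $N$.

**Step 2: the likelihood on one block.** Fix small background fields $\eta^0,\kappa^0$ and $m\ge1$ design points in $Q_B$. Put

$$\bar F_\tau=E\prod_{i\le m}P\big\{o_i;\ \eta^0(x_i)+\eta_B^\tau(x_i),\ \kappa^0(x_i)+(1-\tau)\zeta\delta\chi_B(x_i)^3\big\}.$$

Expand the product to degree $D$ in the values of $\eta_B^\tau$. The remainder and its $\partial_\omega$ derivatives are $O(C^m\varepsilon^{D+1})$. So is the derivative of the remainder's mean with respect to the mixing weight $\tau$, since $N\le N_0$.

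Write $\Gamma$ for the expression in braces in (6). By (A2) and (6),

$$|d\bar F_\tau/d\tau|\le C^m(\zeta\delta\Gamma+\varepsilon^{D+1}).$$

There are at most $C^m$ outcome vectors, and $\bar F_0\ge C^{-m}$. By Cauchy–Schwarz, the squared Hellinger distance between $\bar F_0$ and $\bar F_1$ is therefore at most

$$C^m\Big\{\zeta^2\delta^2\Big(\sum_{i\ne j}\Gamma_2^2+\sum_{i,j,k\ \mathrm{distinct}}\Gamma_3^2\Big)+\varepsilon^{2D+2}\Big\}.\tag{A3}$$

**Step 3: combining blocks.** Use independent fields for all blocks meeting $[0,1]^d$, and add them. Since $\sum_B\chi_B^3=1$, taking $\tau=0$ in every block gives $\kappa=\zeta\delta$, and taking $\tau=1$ gives $\kappa=0$.

Group the blocks into $2^d$ classes according to $B$ modulo 2. Switch $\tau$ from zero to one, one class at a time. At each switch, condition on the design and on the fields of the other classes. The cubes in the current class are disjoint, so their data are conditionally independent. The conditional squared Hellinger distance is thus at most the sum of (A3) over the occupied cubes of that class.

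Each count $m$ is binomial with mean at most $2^d$, so it has bounded exponential moments. The same holds after fixing up to three design points in the cube. The expected sum is therefore at most

$$C\zeta^2\delta^2\big(n^2\|\Gamma_2\|_2^2+n^3\|\Gamma_3\|_2^2\big)+Cn\varepsilon^{2D+2}\le C\zeta^2+o(1).$$

Total variation is convex and is bounded by the Hellinger distance. Summing over the $2^d$ switches gives a distance of at most $C\zeta+o(1)$, which is below $1/2$ for small $\zeta$. ∎

### Proof of Lemma 3.4

Since $e_1\le e<e_0(p)$, we have $e<1/2$ and $e\ge(2t+s)/(1+2t)$. Equivalently,

$$u_*<1/n,\qquad \delta\le u_*^tn^{-s}.\tag{A4}$$

Put $\Lambda=u_*/n=(n^3\delta^2)^{-1}$. Fix $\gamma\in(s/t,1)$, and define $w$ by $w=u_*(nw)^{-\gamma}$. Then

$$u_*\le w\le1/n,\qquad w^2=\Lambda(nw)^{1-\gamma}\le\Lambda,\qquad w^S=u_*^tn^{-s}(nw)^{s-\gamma t}\ge\delta.\tag{A5}$$

**Step 1: starting scales.** Put $(s_1,s_2,s_3)=(a,b,c)$. For each $\iota\in\{1,2,3\}$ we choose $\bar u,\bar v$ and $s'\le s\wedge s_\iota$ such that

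$$\bar u\bar v=\Lambda,\qquad u_*\le\bar u\le\bar v,\qquad w\le\bar v\le1/n,\qquad \delta\le\bar u^{S-s'}\bar v^{s'}.\tag{A6}$$

If $s_\iota\ge s$, take $(\bar u,\bar v,s')=(u_*,1/n,s)$ and use (A4).

The remaining case is $\iota=1$ with $a<s$. Take $s'=a$, $\bar u=n^{-z}$ and $\bar v=n^{-z'}$, where

$$z'=\max\{1,\ \min(e/p,\ 3/2-e)\},\qquad z=3-2e-z'.$$

Only the last inequality of (A6) needs proof. If $z'=z$, it reads $\delta\le\Lambda^{S/2}$ and follows from (A5).

If $z'<z$, then $pz'\ge e$. Suppose that $az'+qz>e$. For small $\epsilon>0$, the point $(z-2\epsilon,z'+\epsilon)$ would then make all three terms in the definition of $e_2$ exceed $e$. This contradicts $e\ge e_2$. Hence $az'+qz\le e$, which is the required inequality.

If $\bar v<1/n$, then $z'\le e/p$, so in this case we also have

$$\delta\le\bar v^{\,p}.\tag{A7}$$

**Step 2: building blocks.** Let $\varphi$ be smooth, equal to one on $[0,1]$ and zero on $[4,\infty)$. Put $\varphi_u(x)=\varphi(|x|^2/u^{2/d})$. Then $\varphi_u\varphi_v=\varphi_u$ whenever $u\le2^{-d}v$.

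*Face $\iota$* of a kernel is its restriction to the set where the two arguments other than $x_\iota$ coincide. Call those arguments $x',x''$, in a fixed order. For $u\le2^{-d}v$, define

$$E^\iota_{u,v}=\varphi_u(x'-x'')\,\varphi_v(x_\iota-x').$$

Face $\iota$ of this kernel is $\varphi_v$, and its other two faces are $\varphi_u$. Its $L^2$ norm is $O\{(uv)^{1/2}\}$.

Define also

$$K_0=\varphi\Big(\frac{|x_1-x_2|^2+|x_1-x_3|^2+|x_2-x_3|^2}{2w^{2/d}}\Big).$$

All three faces of $K_0$ equal $\varphi_w$, and $\|K_0\|_2\lesssim w$.

We next represent these kernels by atoms. By Fourier inversion, $E^\iota_{u,v}$ is an integral over frequencies $(\varpi,\varpi')$ of

$$\exp\{\mathrm i\varpi\cdot(x'-x'')/u^{1/d}+\mathrm i\varpi'\cdot(x_\iota-x')/v^{1/d}\},$$

against a fixed rapidly decreasing weight. The real part is a sum of four products of sinusoids, with one factor for each argument.

Multiply each factor by $\chi_B$ and by $\lambda^{\beta_j}/\{C(1+|\varpi|+|\varpi'|)^{k_0}\}$. Here $\lambda=v^{1/d}$ for $x_\iota$, and $\lambda=u^{1/d}$ for the other two arguments. Because $\lambda\le\ell$, the result is an atom. The weight integrates the polynomial normalizers, and signs can be absorbed in one factor.

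Thus $\delta E^\iota_{u,v}\,\chi_B\otimes\chi_B\otimes\chi_B$ has a representation as in part 4, with mass

$$O\big(\delta\,u^{-(S-s_\iota)}v^{-s_\iota}\big).\tag{A8}$$

The same argument gives mass $O(\delta w^{-S})$ for $K_0$. For the two-variable kernel $\varphi_{\bar v}(x_1-x_4)$, it gives mass $O(\delta\bar v^{-p})$.

**Step 3: telescoping across scales.** For each $\iota$, use the scales in (A6) to define

$$v_j=\max(w,2^{-j}\bar v),\qquad u_j=2^{-d-1}\min\{\bar u(\bar v/v_j)^\gamma,\ v_j\}.$$

Let $j_*$ be the first index with $v_j=w$. Since $u_j\le2^{-d}v_{j+1}$, we may set

$$H^\iota=E^\iota_{u_0,v_0}-\sum_{j<j_*}\big(E^\iota_{u_j,v_j}-E^\iota_{u_j,v_{j+1}}\big).$$

On face $\iota$ the sum telescopes, and $H^\iota$ equals $\varphi_w$. On the other two faces every bracket vanishes, and $H^\iota$ equals $\varphi_{u_0}$. On the diagonal, $H^\iota=1$.

There is one exception. If $\iota=1$ and $\bar v<1/n$, delete the leading term $E^1_{u_0,v_0}$ from $H^1$ and put $J=\varphi_{\bar v}(x_1-x_4)/2$. Faces 2 and 3 of $H^1$ are then zero, and face 1 of $H^1$ plus $2J$ equals $\varphi_w$. In all other cases put $J=0$. Every leading term that is retained has $u_0=2^{-d-1}u_*$.

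Finally, set

$$K=\tfrac12(H^1+H^2+H^3-K_0).$$

Part 1 follows from the diagonal values. On face $\iota$, with $J$ included when $\iota=1$, the $\varphi_w$ from $H^\iota$ cancels the one from $K_0$. Only multiples of $\varphi_{u_0}$ with $u_0=2^{-d-1}u_*$ remain. This proves part 2.

For part 3, note that $u_jv_j\le\Lambda(v_j/\bar v)^{1-\gamma}$. The $L^2$ norms of the terms therefore have a geometric sum of order $\Lambda^{1/2}$. Also $\|K_0\|_2\lesssim\Lambda^{1/2}$ by (A5).

For part 4, we have $u_j\le v_j$ and $s'\le s_\iota$. By (A5), (A6) and (A8), the mass of the $j$th bracket is at most

$$C\delta\,u_j^{-(S-s')}v_j^{-s'}\lesssim(v_j/\bar v)^{\gamma(S-s')-s'}+(w/v_j)^S .$$

The bound for $j=0$ also covers the leading term. Since $s'\le s$ and $\gamma>s/t$, both series on the right have bounded sums. The masses for $K_0$ and $J$ are bounded by (A5) and (A7). All volumes used are at least $2^{-d-1}u_*$, which gives the bound on the scales. ∎

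### Proof of Theorem 3.1

Suppose two priors on $\mathcal P_0$ have mixture laws at total variation distance at most $1/2$, and give a parameter fixed values that differ by $\delta'$. Le Cam's inequality then bounds its minimax risk below by $\delta'/4$.

By (5) and bounded overlap of the $Q_B$, the fields in Lemma 3.3 have bounded $C^{\beta_j}$ norms. They also tend uniformly to zero. Hence $\pi=\operatorname{expit}\eta_1$ has bounded $C^\alpha$ norm. The remaining smoothness requirements are checked in each case.

**Step 1: the bound $n^{-e_0(p)}$ for $\theta_1$.** If $p\ge1/2$, compare $\kappa=0$ with $\kappa=\zeta n^{-1/2}$ in (3), at $\eta=0$.

If $p<1/2$, take $\ell^d=n^{-2/(1+2p)}$ and $\delta=\ell^{dp}$. Use the single atom $\psi_1=\ell^\alpha\chi_B/C$, $\psi_4=\ell^{\beta_\rho}\chi_B^2/C$, with mass $C^2$. Write $\chi_i=\chi_B(x_i)$, and let $\partial_{j,i}$ differentiate in $\eta_j$ at observation $i$. Then

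$$\int\partial_\omega F\,d\nu_B=\delta\sum_{i,j}\chi_i\chi_j^2\,\partial_{1,i}\partial_{4,j}F.$$

By (4), the terms with $i=j$ equal the $\kappa$ terms in (6). So (6) holds with $\Gamma_2=\mathbf 1\{|x-x'|_\infty\le2\ell\}$ and $\Gamma_3=0$. Since $n^2\delta^2\ell^d=1$, Lemmas 3.2 and 3.3 give the bound.

**Step 2: the bound $n^{-e}$ for $\theta_1$.** By Step 1, we may assume $e<e_0(p)$. Let $\nu_B$ be the sum of the two measures in Lemma 3.4. Then $\int\partial_\omega F\,d\nu_B$ equals

$$
\delta\sum_{i,j,k}K(x_i,x_j,x_k)\chi_i\chi_j\chi_k\,\partial_{1,i}\partial_{2,j}\partial_{3,k}F+\delta\sum_{i,j}J(x_i,x_j)\chi_i\chi_j^2\,\partial_{1,i}\partial_{4,j}F.
$$

The first identity in (4) merges the terms with $j=k$ into the second sum. Its kernel becomes $K(x_i,x_j,x_j)+J(x_i,x_j)$. By the second identity and part 1 of Lemma 3.4, the terms with $i=j$ in the merged sum equal the $\kappa$ terms in (6).

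Every other term involves two distinct indices, and is covered by part 2, or three distinct indices. So (6) holds with

$$\Gamma_2=\mathbf 1\{|x-x'|\le Cu_*^{1/d}\},\qquad \Gamma_3=|K|.$$

The norm condition follows from $n^2\delta^2u_*=1$ and part 3.

It remains to check that $g=\eta_2-4\kappa\eta_3$ is smooth enough. By (5), part 4 and (A4),

$$\|\kappa\eta_3\|_{C^{\beta_g}}\lesssim\zeta\delta u_*^{-b}\le\zeta,$$

since $t\ge b$. All the laws therefore belong to $\mathcal P_0$, and the bound follows.

**Step 3: the NDE and NIE.** Replace $M$ by $M+A$ in Step 1. This invertible change leaves $\pi,g,h,\rho$ unchanged and gives $\theta=(4\kappa,-4\kappa,1)$. Both effects therefore have risk $\gtrsim n^{-e_0(p)}$.

For the other two bounds, let $j=2$ or $j=3$. Consider the following law for $A$ and $V\in\{-1,1\}$:

$$P=\tfrac12\pi^A(1-\pi)^{1-A}\big[1+V\{\eta_j+\kappa(A-\pi)\}\big],\qquad \pi=\operatorname{expit}\eta_1 .$$

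It satisfies $\partial_1\partial_jP=\partial_\kappa P$. Step 1 thus applies with coordinate $j$ in place of 4, and $(\alpha+\beta_j)/d$ in place of $p$. We have $E(V\mid A,X)=\kappa A+(\eta_j-\kappa\pi)$. The last function has bounded $C^{\beta_j}$ norm, because $\|\pi\|_{C^{\beta_j}}\lesssim1+\ell^{\alpha-\beta_j}$ and $\kappa\le\ell^{\alpha+\beta_j}$. In the parametric case $\pi$ is constant.

Let $R_1,R_2$ be independent random signs, and let $U$ be null.

- For $j=2$, set $M=(1+A)R_1$ and $Y=V$. Then $\theta=(0,\kappa,0)$, $g=\eta_2-\kappa\pi$ and $h=\rho=0$.
- For $j=3$, set $M=V+2AR_1$ and $Y=M+R_2$. Then $\theta=(1,0,\kappa)$, $h=\eta_3-\kappa\pi$ and $g=\rho=0$.

In both cases (1) holds and the variance difference is at least three. These randomized transformations cannot increase total variation. We obtain the lower bounds $n^{-e_0(a+b)}$ for the NDE and $n^{-e_0(a+c)}$ for the NIE, which completes the proof. ∎

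### Proof of Theorem 4.1

**Step 1: variances.** Every polynomial kernel below has a bounded second moment given the covariates, by condition 1.

Consider two ordered triples sharing exactly one, two or three indices. The expected product of their weights is $O(1)$, $O(1/u)$ or $O\{1/(uv)\}$, respectively. Hence each $\mathbb U_3$ statistic has variance

$$O\{n^{-1}+(n^2u)^{-1}+(n^3uv)^{-1}\}=O(\varsigma^2),\qquad \varsigma^2=(n^3uv)^{-1}.$$

In the same way, each $\mathbb U_2$ statistic has variance $O\{(n^2u)^{-1}\}$, which is also $O(\varsigma^2)$. Our choices of $u$ and $v$ will make these variances tend to zero.

**Step 2: conditional means.** Given all exposures and covariates, (2) shows that

$$
E(\Delta Z\,\bar W)=\Delta g\,\bar h+\tfrac12\Delta\rho,\qquad E(\Delta W\,\bar Z)=\Delta h\,\bar g+\tfrac12\Delta\rho,\qquad E(\Delta W\Delta Z)=\Delta h\Delta g+2\bar\rho .\tag{A9}
$$

Also, $\Delta A\,\bar A=\Delta A/2$.

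Let $\sigma_i^2=\operatorname{var}(M_i\mid A_i,X_i)$ and $\Omega(X_i)=\operatorname{cov}(A_i,\sigma_i^2\mid X_i)$. Conditions 1 and 2 give $\Omega\ge C^{-1}$. Where the weights are nonzero, and given the covariates,

$$E(\Delta A\,\sigma_i^2)=\Omega(X_i)+O(u^a),\qquad E(2A^\circ\sigma_i^2)=\Omega(X_i)+O(v^a).$$

The weights are symmetric in $i$ and $j$. It follows that the means of $\mathbb U_2[\Delta A\Delta W\bar M]$ and of all three statistics $\mathbb U_3[T(W,W)]$ are bounded below by a positive constant. So is the mean of $\mathbb U_2[(\Delta A)^2]$.

Put

$$\varepsilon_2=-\frac{\mathbb U_2[\Delta A\Delta Z]}{\mathbb U_2[(\Delta A)^2]},\qquad \varepsilon_3=-\frac{\mathbb U_2[\Delta A\Delta W]}{\mathbb U_2[(\Delta A)^2]}.$$

Then $\hat M=W+\varepsilon_3A$ and $\hat Y-\theta_1\hat M=Z+\varepsilon_2A$. The numerators of $\varepsilon_2$ and $\varepsilon_3$ have means $O(u^{a+b})$ and $O(u^{a+c})$.

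By Chebyshev's inequality, outside an event of probability $O(\varsigma^2)$, every statistic lies within a small constant of its mean. On this good event, $\varepsilon_2$ and $\varepsilon_3$ are small and all denominators are bounded away from zero. Restricted to it,

$$\|\varepsilon_2\|_{L^2}\lesssim u^{a+b}+\varsigma,\qquad\|\varepsilon_3\|_{L^2}\lesssim u^{a+c}+\varsigma.\tag{A10}$$

Because of truncation, the complementary event contributes $O(\varsigma^2)$ to the risk. For (7) and (8), which use only pairs, $\varsigma$ may be replaced throughout by $(n^2u)^{-1/2}$.

**Step 3: the NDE and NIE.** By (A9), the left side of (7) has mean $O(u^{a+b}+u^p)$ at the true $\theta$.

In the coefficient matrix of (7), replace $\Delta M$ by $\Delta W$, which leaves the determinant unchanged. The determinant of the mean matrix is then

$$-E\,\mathbb U_2[(\Delta A)^2]\cdot E\,\mathbb U_2[\Delta A\Delta W\bar M]+O(u^a),$$

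which is bounded away from zero. So the NDE estimator has risk $O\{u^{a+b\wedge r}+(n^2u)^{-1/2}\}$.

The first factor in (8) equals $\theta_3-\varepsilon_3$. The second differs from $\theta_1$ by

$$\frac{\mathbb U_2[\Delta A(\Delta W+\varepsilon_3\Delta A)(\bar Z+\theta_2\bar A)]}{\mathbb U_2[\Delta A(\Delta W+\varepsilon_3\Delta A)\bar M]}.$$

By (A9), the part of the numerator without $\varepsilon_3$ has mean $O(u^{a+c}+u^p)$. With (A10), the NIE estimator has risk $O\{u^{a+c\wedge r}+(n^2u)^{-1/2}\}$.

Let $x$ be $a+b\wedge r$ for the NDE and $a+c\wedge r$ for the NIE. Choosing $u\asymp\min\{n^{-1},n^{-2/(1+2x)}\}$ proves part 1.

**Step 4: the mediator effect.** By bilinearity, $\hat\theta_1-\theta_1$ is the ratio of

$$\mathbb U_3\big[T(W,Z)+\varepsilon_2T(W,A)+\varepsilon_3T(A,Z)+\varepsilon_2\varepsilon_3T(A,A)\big]$$

to a denominator that is bounded away from zero on the good event.

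The mean of $\mathbb U_3[T(A,A)]$ is bounded. Use (A9) and $E(\Delta A\,A^\circ\mid X_i,X_j,X_k)=\Delta\pi\{1/2-\pi(X_k)\}$. The other means then have the following orders.

| | $T(W,Z)$ | $T(W,A)$ | $T(A,Z)$ |
|---|---|---|---|
| $T_h$ | $u^{a+b}v^c+u^p$ | $v^c$ | $u^{a+b}$ |
| $T_g$ | $u^{a+c}v^b+u^p$ | $u^{a+c}$ | $v^b$ |
| $T_\pi$ | $u^qv^a+v^p$ | $u^{a+c}$ | $u^{a+b}$ |

For example, $T_h(W,Z)$ has mean $\Delta\pi(\Delta g\,h^\circ+\Delta\rho/2)$ given the covariates.

Uniformity of $X$ is used only for $T_\pi(W,Z)$, whose conditional mean is $(\Delta h\Delta g+2\bar\rho)\pi^\circ$. Under a uniform design, the weighted integral of $\pi^\circ$ over each cube of volume $v$ is zero. We may therefore subtract a constant from $\rho$ on each such cube. This bounds the contribution of $\bar\rho\,\pi^\circ$ by $O(v^{a+r})$.

Combining the table with (A10) and Cauchy–Schwarz, the risk of $\hat\theta_1$ is at most a constant times $\varsigma$ plus the entry in the first column.

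For part 2, take $v\asymp1/n$ and $u\asymp n^{-z}$, where $z$ attains the maximum defining $e_1$. For part 3, take $(u,v)\asymp(n^{-z},n^{-z'})$, where $(z,z')$ attains the maximum defining $e_2$. The risks are then $O(n^{-e_1})$ and $O(n^{-e_2})$. ∎
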